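# On the error horizon of the fast deterministic block Kaczmarz method for noisy linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The fast deterministic block Kaczmarz (FDBK) method converges for every consistent linear system. We ask how far from the solution it ends up when the right-hand side is slightly perturbed. For a $6\times2$ matrix of condition number one, arbitrarily small noise causes exponential divergence. We then consider $m$ independent uniformly random unit rows in a fixed dimension $n\ge2$, with independent noise of scale $\sigma$ and density proportional to $\exp(-|y|^p/p)$. The initial error is $\sigma m^{\beta+o(1)}$, where $\beta>0$ and $4\beta\notin\mathbb Z$. As $m\to\infty$, the following holds with probability tending to one. For $p\ge2$, the error settles at an explicit multiple of the largest noise entry. For $p<2$, it alternates forever between $\sigma m^{\gamma+o(1)}$ and $\sigma m^{-\gamma+o(1)}$, where $\gamma=(1-2^{-p/2})/2$. In this model Gaussian noise is therefore the exact boundary of stability.

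**Keywords** Noisy linear systems · Error horizon · Greedy blocks · Kaczmarz method · Phase transition

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 60F17

## 1 Introduction

We study the recovery of $x_\star\in\mathbb R^n$ from the data

$$b=Ax_\star+\sigma\xi, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has unit rows and full column rank, $\xi\in\mathbb R^m$ is noise, and $\sigma>0$. Kaczmarz-type methods generally do not converge on such data. The size of their error in the long run is called the *error horizon*.

For single-row methods the horizon is controlled by the noise and the conditioning. Needell [9] obtained a bound of order

$$\sigma\|\xi\|_\infty\,\|A\|_F\|A^\dagger\| \tag{1.2}$$

for the randomized Kaczmarz method. Haddock and Needell [6] obtained a bound of the same order for the maximum distance Kaczmarz (MDK) method. Averaging several random projections reduces the horizon [7], and Shvaiko and Rebrova [12] remove it by enlarging the batches when the noise is resampled. For random block projections computed with pseudoinverses, nearly singular blocks can cause a large variance [5].

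Chen and Huang [4] introduced the FDBK method. It uses all rows of the index set $\tau_k$ of the greedy randomized Kaczmarz (GRK) method [2], together with an extrapolated stepsize of the kind studied in [8]. They proved that, for consistent systems, every step is defined and the iterates converge linearly. The analyses of its generalization in [14] and of the extrapolated stepsize in [15] also assume consistency. For inconsistent problems, [15] uses a capped, decreasing stepsize instead.

The closest earlier work concerns the stepsize of Polyak [11]. An FDBK step is a Polyak step for $\|b_{\tau_k}-A_{\tau_k}x\|$, with the minimum value taken to be zero. Orabona and D'Orazio [10] showed that underestimating the minimum of a fixed convex function can make the minimizer repelling and produce cycles. This local repulsion is one ingredient of what follows. It does not determine the horizon of the FDBK method, whose objective changes with the block.

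In this paper, we first show by an example that the horizon can be infinite. We then determine it for row-normalized Gaussian matrices with $n$ fixed and $m\to\infty$, under the assumptions on the noise and the initial error stated in the abstract. In this model (1.2) is $O(\sigma(\ln m)^{1/p})$. The FDBK horizon has this order when $p\ge2$, but is larger by a power of $m$ for every $p<2$. For Laplace noise it is $\sigma m^{0.146\ldots+o(1)}$, so additional equations make it worse. To our knowledge, the horizon of the method has not been determined before.

The mechanism is as follows. A step taken far from $x_\star$ acts like an inversion about $x_\star$, whose radius depends on the *typical* noise entries. A step taken near $x_\star$ acts like a second inversion, whose radius depends on the *extreme* entries. Their composition is approximately a dilation, and the tail of the noise decides whether it expands.

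Section 2 recalls the method and gives the example. Section 3 contains the main theorem and its proof. Section 4 compares the method with stable alternatives, and Section 5 concludes.

We write $a_i^T$ for the $i$th row of $A$, $r^{(i)}$ for the $i$th entry of a vector $r$, and $\|\cdot\|$ for the Euclidean or spectral norm. We put $\psi_t(y)=y\,\mathbf 1\{|y|\ge t\}$, applied entrywise to vectors, and $J(w)=-w/\|w\|^2$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters. We write $F\asymp G$ for $cG\le F\le CG$. Arithmetic is exact throughout.

## 2 The FDBK method with a noisy right-hand side

For unit rows, and without a stopping rule, the method of [4] reads as follows.

**Algorithm 1** The FDBK method.

**Input:** $A$, $b$ and $x_0$. **For** $k=0,1,\ldots$ **do**

**Step 1:** Compute $r_k=b-Ax_k$ and $t_k=\big(\tfrac12\|r_k\|_\infty^2+\tfrac1{2m}\|r_k\|^2\big)^{1/2}$.

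**Step 2:** Put $\tau_k=\{i:|r_k^{(i)}|\ge t_k\}$ and $\eta_k=\psi_{t_k}(r_k)$.

**Step 3:** Set $x_{k+1}=x_k+\dfrac{\|\eta_k\|^2}{\|A^T\eta_k\|^2}A^T\eta_k$.

We work with the scaled error $w_k=(x_\star-x_k)/\sigma$. For $w\in\mathbb R^n$, write $\rho=\|w\|$ and $w=\rho u$ with $\|u\|=1$. Let $t=t(w)$ be the threshold of Step 1 for the residual $r=Aw+\xi$, let $\eta=\psi_t(r)$, and put

$$V(w)=\frac{A^T\eta}{m},\qquad S(w)=\frac{\|\eta\|^2}{m},\qquad N(w)=\frac{\xi^T\eta}{m}.$$

**Property 1** *We have $|t(w)-t(0)|\le\rho$. If $V(w_k)\ne0$, then $w_{k+1}=\Phi(w_k)$, where*

$$\Phi(w)=w+J(V/S)=\Big(w-\frac{V^Tw}{\|V\|^2}V\Big)-\frac{N}{\|V\|^2}V. \tag{2.1}$$

*Proof* The threshold is a norm of $r$ that is dominated by $\|r\|_\infty$, and $\|Aw\|_\infty\le\rho$. This gives the first claim. Formula (2.1) follows from Step 3 and $S=V^Tw+N$. □

**Property 2** *Let $A\in\mathbb R^{6\times2}$ consist of three rows $(1,0)$ followed by three rows $(0,1)$, and let $\xi=(-1,0,1,0,0,0)^T$. Suppose that $x_\star-x_0=(y_0,z_0)^T$, where $y_0z_0\neq0$ and $|y_0|\ne|z_0|$. Then, for every sufficiently small $\sigma>0$,*

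$$x_\star-x_{2k+1}=\big((3/2)^ky_0,\,0\big)^T,\qquad k\ge1 .$$

*Proof* At $w=(y,z)^T$ the residual is $(y-1,y,y+1,z,z,z)^T$. For $z=0$,

$$t^2=\tfrac34y^2+|y|+\tfrac23,\qquad (|y|-1)^2-t^2=\tfrac14y^2-3|y|+\tfrac13 .$$

If $|y|\ge12$, the block is $\{1,2,3\}$ and $y$ is mapped to $-2/(3y)$. If $0<|y|\le1/9$, the block is $\{1,3\}$ and $y$ is mapped to $-1/y$. Thus two steps multiply any $y$ with $|y|\ge12$ by $3/2$.

Now take $(y,z)=(y_0,z_0)/\sigma$ with $\sigma$ small. The first block consists of the three rows of the larger coordinate. If $|z|>|y|$, then $w_1=(y,0)^T$. Otherwise $w_1=(-2/(3y),z)^T$, $w_2=(-2/(3y),0)^T$ and $w_3=(3y/2,0)^T$. The formula follows in both cases. □

In this example $A^TA=3I$, and $x_\star$ is the least-squares solution. Step 3 is undefined at $x_\star$, so the unconditional executability proved in [4] is also lost.

## 3 Error estimates of the FDBK method for random systems

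Fix $n\ge2$ and $p>0$. Let the rows $a_i$ be uniform on the unit sphere, and let the entries of $\xi$ have density $f(y)=c_p\exp(-|y|^p/p)$, all independently. Put

$$L=(p\ln m)^{1/p},\qquad \gamma=\tfrac12\big(1-2^{-p/2}\big).$$

All estimates below hold with probability tending to one as $m\to\infty$. They are uniform in $w$ and $k$ over the stated ranges.

**Theorem 3.1** *Fix $\beta>0$ with $4\beta\notin\mathbb Z$. Let $x_0,x_\star,\sigma$ be deterministic, with $\|x_0-x_\star\|/\sigma=m^{\beta+o(1)}$. With probability tending to one, all FDBK iterates for (1.1) exist, and the following holds for all $k\ge C\ln m$.*

*(i) Let $p<2$. Let $\widehat x$ be the result of one FDBK step from $x_\star$, and put $R=\|\widehat x-x_\star\|/\sigma$. Then $R=m^{\gamma+o(1)}$ and*

$$\begin{aligned}\|x_k-\widehat x\|&=o(\sigma R)&&\text{if } k\equiv\lfloor2\beta\rfloor \pmod 2,\\ \|x_k-x_\star\|&\asymp\sigma/R&&\text{otherwise.}\end{aligned}$$

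*(ii) Let $p\ge2$. Then*

$$\|x_k-x_\star\|=\frac{1+o(1)}{\sqrt{8-1/n}-1}\;\sigma\|\xi\|_\infty .$$

For example, fix $x_0\ne x_\star$ and take $p<2$ and $\sigma=m^{-\beta}$ with $0<\beta<\gamma$. Then the largest noise entry tends to zero while the horizon tends to infinity.

The proof uses five lemmas. Let $a$ be a generic row, $Z=a^Tu$, and $X$ an independent variable with density $f$. For deterministic $\rho$ and $t$, put $Y=\rho Z+X$ and

$$v=\mathbb E[Z\psi_t(Y)],\quad \bar S=\mathbb E[\psi_t(Y)^2],\quad \bar N=\mathbb E[X\psi_t(Y)],\quad q=\mathbb P(|Y|\ge t).$$

These functions will be evaluated at $t=t(w)$. By symmetry, $\mathbb E[\psi_t(Y)a]=vu$.

The density of $Z$ is proportional to $(1-z^2)^{(n-3)/2}$. Integration by parts gives

$$(n-1)\mathbb E[ZF(Z)]=\mathbb E[(1-Z^2)F'(Z)]. \tag{3.1}$$

For the odd increasing function $g(y)=\mathbb E\psi_t(y+X)$, we obtain

$$v=\frac{\rho\,\mathbb E[(1-Z^2)g'(\rho Z)]}{n-1},\qquad g'(y)=\mathbb P(|y+X|\ge t)+tf(t-y)+tf(t+y). \tag{3.2}$$

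We also use the tail estimate $\mathbb P(X\ge y)\sim y^{1-p}f(y)$ as $y\to\infty$. Finally, put

$$\theta(y)=\sqrt{\frac{(1+y)^2+y^2/n}{2}},\qquad s_0=\sqrt{\frac{n+1}{2n}}<0.87 .$$

For $y\ge0$ we have $2^{-1/2}\le\theta'(y)\le s_0$. The ratio $\theta(y)/y$ decreases to $s_0$, and $\theta(5)<5$.

**Lemma 3.1** *We have $\|\xi\|_\infty=(1+o(1))L$ and*

$$t(w)=(1+o(1))L\,\theta(\rho/L). \tag{3.3}$$

*Let $h=Q\mathbf 1_E$, where $Q$ is a polynomial of degree at most two in $(a,X)$ and $E$ is a Boolean combination of at most four half-spaces. Simultaneously for all such $h$ that are bounded on the support of $(a,X)$,*

$$\Big|\frac1m\sum_i h(a_i,\xi^{(i)})-\mathbb Eh\Big|\le C\sup|h|\Big(\sqrt{\frac{\mathbb P(E)\ln m}{m}}+\frac{\ln m}{m}\Big). \tag{3.4}$$

*Consequently, for all $w$,*

$$\|V-vu\|+|N-\bar N|+\frac{|S-\bar S|}{1+\rho}\le m^{o(1)}(1+\rho)\Big(\sqrt{\frac qm}+\frac1m\Big). \tag{3.5}$$

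*Proof* The first claim follows from the tail estimate. For fixed $\delta>0$, the number of entries $\xi^{(i)}\ge(1-\delta)L$ tends to infinity. The corresponding rows are independent of $\xi$, so they form a $\delta$-net of the sphere. Hence $\|r\|_\infty=(1+o(1))(\rho+L)$. Since $A^TA/m\to I/n$ and $\|\xi\|^2/m=O(1)$, we also have $\|r\|/\sqrt m=\rho/\sqrt n+o(\rho+L)$. This proves (3.3).

The relative deviation inequality of Vapnik and Chervonenkis [3, Theorem 5.1] gives the following for any class of sets of finite VC dimension. With probability at least $1-1/m$, the empirical frequency of every member $B$ differs from $\mathbb P(B)$ by at most $C(\sqrt{\mathbb P(B)\ln m/m}+\ln m/m)$. Apply this to the sets $E\cap\{\pm Q>s\}$ and integrate over $0<s<\sup|h|$ to obtain (3.4).

For (3.5), restrict the three integrands to $|X|\le L^2$. This changes no sample mean. It changes the expectations by at most $(1+\rho)/m$, or $(1+\rho)^2/m$ in the case of $\bar S$. Now apply (3.4). □

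The next lemma describes a step taken far from the solution.

**Lemma 3.2** *If $\rho>t(w)-1$, then $V(w)\neq0$ and*

$$\Phi(w)=\kappa J(w)+O(\rho\,m^{-1/2+o(1)}),\qquad c\le\kappa\le C\rho, \tag{3.6}$$

*where $\kappa=\rho\bar N/v$. If $\rho\ge L^2$, then $v\asymp\rho$ and $\bar N\asymp\kappa\asymp1$. If $p=2$, then $\kappa\ge2n-o(1)$.*

*Proof* By (3.3), $\rho\to\infty$ and $(s_0-o(1))\rho\le t<\rho+1$. Put $d=\rho-t+2\in[1,\rho]$ and $\omega=(d/\rho)^{(n-1)/2}$. We have

$$\mathbb P(\rho Z\ge\rho-y)\asymp(y/\rho)^{(n-1)/2},\qquad 0<y\le\rho,$$

and the upper bound holds for every $y>0$. Thus $\mathbb P(|Y|\ge t\mid X)\le C(1+|X|)^n\omega$, which gives $v,\bar N\le C\rho\omega$.

For $y\ge t-2$, monotonicity of $\psi_t$ gives

$$g(y)=\mathbb E[\psi_t(y+X)-\psi_t(X)]\ge t\,\mathbb P(2\le X\le3).$$

Hence $v=\mathbb E[Zg(\rho Z)]\ge c\rho\omega$. Similarly, $\chi(y)=\mathbb E\psi_t(\rho Z+y)$ is odd and nondecreasing, and

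$$\chi(2)\ge t\,\mathbb P\big(t-2\le\rho Z\le t-\tfrac32\big)\ge c(d/\rho)^{(n-3)/2}\ge c\omega .$$

Therefore $\bar N=\mathbb E[X\chi(X)]\ge c\omega$. This proves $c\le\kappa\le C\rho$.

If $\rho\ge L^2$, then $t\le0.9\rho$ and $\omega\asymp1$. In this case, for $y\ge0$,

$$\chi(y)\le y+t\,\mathbb P\big(\rho Z\in[t-y,t]\cup[-t-y,-t]\big)\le Cy .$$

Indeed, for $y\le\rho/20$ the density of $Z$ is bounded on the relevant intervals, and otherwise $t\le18y$. So $\bar N\le C$.

If $\rho<L^2$, then $\omega\ge L^{1-n}$. In both cases $v\ge\rho m^{-o(1)}$, and (3.5) gives

$$V=v\big(u+O(m^{-1/2+o(1)})\big),\qquad N/v=\bar N/v+O(m^{-1/2+o(1)}).$$

Substitution in the last expression of (2.1) proves (3.6).

For $p=2$, Gaussian integration by parts gives $\bar N=\mathbb Eg'(\rho Z)$. Fix $0<s<s_0$. On $|Z|\le s$ we have $g'(\rho Z)\le e^{-c\rho^2}=o(\bar N)$, because $\bar N\ge c\rho^{-(n-1)/2}$. By (3.2),

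$$(n-1)v/\rho\le(1-s^2+o(1))\bar N.$$

Let $s\uparrow s_0$ and use $1-s_0^2=(n-1)/(2n)$. □

Steps taken near the solution depend on the tail of the noise.

**Lemma 3.3** *Let $p\ge2$ and fix $0<\varepsilon<1/4$. If $m^{-1/4+\varepsilon}\le\rho\le t(w)-1$, then $V(w)\ne0$ and*

$$t-\rho-o(1)\le\|\Phi(w)\|\le t-\rho+C+(1+o(1))\frac{n\,t^{2-p}}{\rho}. \tag{3.7}$$

*In this range, $\rho\le5L$ and $t-\rho\le(2^{-1/2}+o(1))L$.*

*Proof* The last statement follows from (3.3). Put $D=\bar S/v$. Since $0<v\le\mathbb E|\psi_t(Y)|\le\bar S/t$, we have $D\ge t$.

For $|y|\le\rho$, let $H(y)=\int_t^\infty sf(s-y)\,ds$. The logarithmic derivative of the integrand in $s$ is $1/s-(s-y)^{p-1}\le-1/2$. Hence $\int_t^\infty s^2f(s-y)\,ds\le(t+2)H(y)$. By symmetry,

$$\bar S\le2(t+2)\,\mathbb EH(\rho Z),\qquad v=2\,\mathbb E[ZH(\rho Z)].$$

Differentiation under the integral gives $H'\ge(t-\rho)^{p-1}H$ on $[-\rho,\rho]$.

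Put $M=\mathbb E[ZH(\rho Z)]/\mathbb EH(\rho Z)$ and $\nu=\rho(t-\rho)^{p-1}$. In the identity

$$1-Z^2=(1-1/n)(1-Z)+(1-Z)(Z+1/n),$$

the last product has mean zero and changes sign once, from negative to positive. Its product with the increasing function $H(\rho Z)$ therefore has nonnegative mean. So (3.1) yields $nM\ge\nu(1-M)$. (For exponential $H$, this is a weak form of a Bessel ratio bound of Amos [1].) It follows that

$$t\le D\le(t+2)(1+n/\nu)\le t+C+(1+o(1))\,n\,t^{2-p}/\rho. \tag{3.8}$$

Here we used $\nu\ge t-1$ for $\rho\ge1$, and $\nu\ge\rho(t-1)^{p-1}$ for $\rho<1$.

Next,

$$q\ge\mathbb P(Z\ge1-1/L)\,\mathbb P(X\ge t-\rho+5)\ge m^{-2^{-p/2}-o(1)}\ge m^{-1/2-o(1)}.$$

Also $\bar S\ge t^2q$ and $v=\bar S/D\ge cq\min(1,\rho)$. By (3.5), both $S$ and $V$ have relative error at most $m^{-\varepsilon+o(1)}$. Thus $\Phi(w)=(\rho-D)u+O(Dm^{-\varepsilon/2})$, and (3.8) gives (3.7). □

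Let $t_\star$, $\tau_\star$ and $\eta_\star$ be the threshold, block and vector $\eta$ at $w=0$. They depend only on $\xi$. Put $z_\star=V(0)/S(0)$, so that $\Phi(0)=J(z_\star)$ and $R=1/\|z_\star\|$.

**Lemma 3.4** *Let $p<2$ and fix $\varepsilon>0$. Then $|\tau_\star|=m^{2\gamma+o(1)}$ and $\|z_\star\|=m^{-\gamma+o(1)}$. For $0<\rho\le m^{-\varepsilon}$,*

$$\frac{V(w)}{S(w)}=z_\star+\lambda w+O\big(m^{-\gamma/3}(\rho+\|z_\star\|)\big), \tag{3.9}$$

*where $\lambda=\lambda(w)$ is a positive scalar with $\lambda\asymp L^{p-2}$.*

*Proof* Let $q_\star$ be the value of $q$ at $w=0$. Since $t_\star=(2^{-1/2}+o(1))L$, the tail estimate and (3.4) give

$$|\tau_\star|\sim mq_\star=m^{2\gamma+o(1)},\qquad f(t_\star)\asymp q_\star L^{p-1},\qquad S(0)\asymp q_\star L^2 .$$

The nonzero entries of $\eta_\star$ have moduli in $[t_\star,\sqrt2t_\star]$. Conditionally on $\xi$, the Lindeberg theorem shows that $A^T\eta_\star/\|\eta_\star\|$ converges in law to $\mathcal N(0,I/n)$. Hence $\|z_\star\|=\|A^T\eta_\star\|/\|\eta_\star\|^2=m^{-\gamma+o(1)}$.

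By Property 1, $|t-t_\star|\le\rho$. The density $f$ varies by a factor $1+o(1)$ on $[t_\star-2\rho,t_\star+2\rho]$, so (3.2) gives $v\asymp\rho q_\star L^p$. Write

$$\psi_t(Y)-\psi_{t_\star}(X)=\rho Z\,\mathbf 1\{|X|\ge t_\star\}+Y\big(\mathbf 1\{|Y|\ge t\}-\mathbf 1\{|X|\ge t_\star\}\big).$$

The first term is bounded by $\rho$ and supported on a set of probability $q_\star$. The second is bounded by $CL$ and supported in $\{||X|-t_\star|\le2\rho\}$, which has probability at most $C\rho q_\star L^{p-1}$. Applying (3.4) to these terms times the coordinates of $a$, and to the two supporting sets, gives

$$\begin{aligned}\|V(w)-V(0)-vu\|&\le m^{o(1)}\big(\sqrt{\rho q_\star/m}+1/m\big),\\ |S(w)-S(0)|&\le m^{o(1)}(\rho q_\star+1/m).\end{aligned}$$

In particular $S(w)\sim S(0)$. Take $\lambda=v/(\rho S(w))\asymp L^{p-2}$. The remainder in (3.9) is then at most

$$m^{o(1)}\big(\sqrt\rho\,m^{-\gamma}+m^{-2\gamma}\big)\le m^{-\gamma/2+o(1)}(\rho+m^{-\gamma}).$$

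This proves the lemma. □

It remains to follow the first steps, during which the noise is negligible. A lower bound on the error is needed here, as well as an upper bound.

**Lemma 3.5** *Under the assumptions of Theorem 3.1, let $\ell\ge0$ be the integer with $|\beta-\ell/2|<1/4$. Then $w_0,\ldots,w_\ell$ exist and $\|w_\ell\|=m^{\beta-\ell/2+o(1)}$. If $p<2$, the direction of $w_\ell$ is within $o(1)$ of a unit vector determined by $\xi$ and the rows outside $\tau_\star$.*

*Proof* We may assume $\ell\ge1$. By rotation invariance, we may also assume that the initial direction $u_0$ does not depend on $m$.

Consider the coordinates of $\psi_s(a^Tu+\delta X)a$, where $\|u\|=1$, $0\le\delta\le1$ and $1/2\le s\le1$. They form a semialgebraic family, hence a VC-subgraph class, with square-integrable envelope $1+|X|$. Such a class is Donsker [13, Theorems 2.5.2 and 2.6.7]. That is, its empirical process is asymptotically equicontinuous in $L^2$ and converges weakly, in the supremum norm, to a tight Gaussian process. In particular,

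$$G_m(u)=m^{-1/2}\sum_i\psi_{s_0}(a_i^Tu)\big(a_i-(a_i^Tu)u\big)$$

converges weakly to a continuous centered Gaussian field $G$ on the sphere. This field satisfies $G(u)\perp u$ and $G(-u)=-G(u)$.

Fix a small $\varepsilon>0$. Uniformly for $\rho\ge m^{1/4+\varepsilon}$, we have $(1/\rho,t/\rho)\to(0,s_0)$. The component of $V/\rho$ orthogonal to $u$ is therefore $m^{-1/2}(G_m(u)+o(1))$. Its component along $u$ tends to $v_0=\mathbb E[Z\psi_{s_0}(Z)]>0$. By Lemma 3.2 and (3.5),

$$|N|/\|V\|\le C/\rho+m^{-1/2+o(1)}=o(\rho/\sqrt m).$$

Thus (2.1) becomes

$$\Phi(w)=-\frac{\rho}{v_0\sqrt m}\big(G_m(u)+o(1)\big). \tag{3.10}$$

Define $u_{j+1}=-G(u_j)/\|G(u_j)\|$. We show by induction that $G(u_j)\ne0$ almost surely. This is immediate if $u_j=\pm u_i$ for some $i<j$.

Otherwise, condition on $G(u_0),\ldots,G(u_{j-1})$. Each evaluation point is determined by the earlier values, so the Gaussian conditioning formula for fixed points applies. Take a unit vector $e\perp u_j$. The conditional variance of $e^TG(u_j)$ is the squared $L^2$ distance from $\psi_{s_0}(a^Tu_j)\,a^Te$ to the span of the corresponding functions at $u_0,\ldots,u_{j-1}$.

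This distance is positive, because the first function jumps at a point of $\{a^Tu_j=s_0\}$ near which all the others are continuous. For $n\ge3$ such a point exists because finitely many proper hyperplane sections cannot cover that set. For $n=2$ only $j\le1$ occurs, with $u_1\perp u_0$ and $s_0=\cos(\pi/6)$, and the jump points are distinct. This completes the induction.

Given $\delta>0$, choose a compact set $\mathcal K$ of continuous fields with $\mathbb P(G\in\mathcal K)>1-\delta$, on which the numbers $\|G(u_j)\|$, $j<\ell$, are bounded away from zero. By weak convergence, $G_m$ lies in any prescribed neighbourhood of $\mathcal K$ with probability at least $1-\delta-o(1)$.

Since $\beta-j/2>1/4$ for $j<\ell$, we can apply (3.10) successively $\ell$ times. Equicontinuity of $\mathcal K$ shows that the directions follow the recursion for the nearby member of $\mathcal K$. Each step therefore multiplies the norm by $m^{-1/2}$, up to a factor bounded above and below in terms of $\mathcal K$. Letting $\delta\to0$ proves the first assertion.

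The same argument shows that the direction of $w_\ell$ is reproduced, up to $o(1)$, by the recursion for any field at uniform distance $o(1)$ from $G_m$. If $p<2$, then $\gamma<1/4$. Deleting the rows in $\tau_\star$ then changes $G_m$ by at most $|\tau_\star|/\sqrt m=o(1)$. This proves the second assertion. □

*Proof of Theorem 3.1* **(i)** Put $\alpha=|\beta-\ell/2|\in(0,1/4)$, and fix

$$0<\varepsilon<\tfrac13\min(\alpha,\gamma,\tfrac14-\gamma).$$

Let $k_0=\lfloor2\beta\rfloor+1$. If $\beta<\ell/2$, then $k_0=\ell$. Otherwise $k_0=\ell+1$, and we apply (3.6) once. In both cases $\|w_{k_0}\|=m^{-\alpha+o(1)}$, and the direction of $w_{k_0}$ has the property in Lemma 3.5.

Given $\xi$, the direction of $z_\star$ is uniform and independent of the rows outside $\tau_\star$. Therefore, with probability tending to one,

$$\angle(w_{k_0},z_\star)\le\pi-1/L. \tag{3.11}$$

Put $z_{-1}=w_{k_0}$, and let $z_j$ be the value of $V/S$ at $w_{k_0+2j}$ for $j\ge0$. Suppose that, for some $j\ge0$,

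$$\|w_{k_0+2j}\|\le m^{-\varepsilon},\qquad m^{-1/4+\varepsilon}\le\|z_j\|\le m^{-2\varepsilon}. \tag{3.12}$$

By (2.1) and Lemma 3.2, the next two iterates exist and satisfy

$$w_{k_0+2j+1}=J(z_j)+O(m^{-\varepsilon}),\qquad w_{k_0+2j+2}=\kappa_jz_j+O(m^{-c}\|z_j\|), \tag{3.13}$$

with $\kappa_j\asymp1$. In particular $\|w_{k_0+2j+2}\|\le m^{-\varepsilon}$, and Lemma 3.4 gives

$$z_{j+1}=z_\star+\mu_jz_j+O\big(m^{-c}(\|z_j\|+\|z_\star\|)\big),\qquad 0<\mu_j\asymp L^{p-2}. \tag{3.14}$$

For $j=-1$, (3.14) follows directly from Lemma 3.4. Since $p<2$, it implies

$$\|z_{j+1}-z_\star\|\le o(1)\,(\|z_j\|+\|z_\star\|). \tag{3.15}$$

Thus $\|z_{j+1}\|\le\max(\|z_j\|,2\|z_\star\|)\le m^{-2\varepsilon}$.

To obtain the lower bound in (3.12), we must exclude cancellation in (3.14). As long as $\angle(z_j,z_\star)\le\pi-1/(2L)$, projection onto the bisector gives

$$\|z_\star+\mu_jz_j\|\ge\frac cL\big(\|z_\star\|+\mu_j\|z_j\|\big)\ge m^{-o(1)}\big(\|z_\star\|+\|z_j\|\big).$$

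Hence $\|z_{j+1}\|\ge m^{-\gamma-o(1)}$, and (3.12) holds for $j+1$. Adding $z_\star$ to a vector does not increase its angle with $z_\star$, so

$$\angle(z_{j+1},z_\star)\le\angle(z_j,z_\star)+m^{-c+o(1)}.$$

By (3.11), the induction continues for all $j\le\lceil\ln m\rceil$.

Since $\|z_{-1}\|/\|z_\star\|\le m$, (3.15) gives $\|z_j-z_\star\|=o(\|z_\star\|)$ by that time. This estimate implies the bounds on $z_j$ in (3.12) and is preserved by (3.15). It therefore holds for all later $j$. Now (3.13) and $\Phi(0)=J(z_\star)$ prove (i).

**(ii)** By Lemma 3.5, there is a fixed $\varepsilon>0$ such that $m^{-1/4+3\varepsilon}\le\|w_\ell\|\le m^{1/4-3\varepsilon}$. If $\|w_\ell\|<1/2$, apply (3.7) once. We thus reach an iterate $w$ with

$$1/2\le\rho\le m^{1/4-2\varepsilon}.$$

If $\rho\le t-1$, Lemma 3.3 places the next iterate in $\mathcal I=\{w:1/2\le\|w\|\le L\}$.

If $\rho>t-1$, then (3.3) and $\theta(y)\ge(1+y)/\sqrt2$ give $\rho\ge2.4L$. By Lemma 3.2,

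$$(\kappa-o(1))/\rho\le\|\Phi(w)\|\le C.$$

Lemma 3.3 therefore applies at $\Phi(w)$, where the threshold is $t'\sim L/\sqrt2$. We obtain

$$\tfrac12\le\|\Phi(\Phi(w))\|\le0.71L+(1+o(1))\frac{n\,(t')^{2-p}}{\kappa}\,\rho\le0.71L+0.51\rho\le0.81\rho .$$

For $p>2$ we used $\kappa\ge c$ and $t'\to\infty$. For $p=2$ we used $\kappa\ge2n-o(1)$. Hence the iterates enter $\mathcal I$ within $O(\ln m)$ steps.

Put $\varphi(y)=\theta(y)-y$. This function maps $[0,1]$ into $(0.4,0.71)$ and has Lipschitz constant at most $0.3$. On $\mathcal I$, (3.3) and (3.7) give

$$\|\Phi(w)\|/L=\varphi(\rho/L)+o(1).$$

So $\mathcal I$ is invariant. After $\lceil\ln m\rceil$ further steps, $\|w_k\|/L$ stays within $o(1)$ of the fixed point of $\varphi$. The equation $\theta(y)=2y$ gives $y=1/(\sqrt{8-1/n}-1)$, which proves (ii). □

## 4 Comparison with single-row and safeguarded methods

The instability is not caused by the data or by the greedy set alone. On the same systems, it disappears if only one row of the set is used, or if the length of the step is limited.

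**Theorem 4.1** *In the model of Section 3, for every fixed $n\ge2$ and $p>0$, the following holds with probability tending to one, simultaneously for all initial points.*

*(i) Any method that projects at each step onto one equation indexed by $\tau_k$ satisfies $\limsup_k\|x_k-x_\star\|\le6\sigma L$. This includes the GRK and MDK methods.*

*(ii) Shorten the FDBK step to length $2\|r_k\|_\infty$ whenever it is longer, and take no step if $A^T\eta_k=0$. Then $\limsup_k\|x_k-x_\star\|\le18\sigma L$. No step is modified while the error exceeds $5\sigma L$.*

*Proof* (i) Projection onto equation $i$ changes $\rho^2$ to $\rho^2-(a_i^Tw)^2+(\xi^{(i)})^2$. If $\rho\ge5L$, then (3.3) gives $|a_i^Tw|\ge t-\|\xi\|_\infty\ge0.6\rho$, so the new value is at most $0.7\rho^2$. If $\rho<5L$, the new value is at most $36L^2$.

(ii) If $\rho>5L$, then $\rho>t$, and Lemma 3.2 gives $\|\Phi(w)\|=o(\rho)$. The scaled step has length $(1+o(1))\rho<2\|r\|_\infty$, so it is not modified. If $\rho\le5L$, the next scaled error is at most $\rho+2(\rho+\|\xi\|_\infty)\le18L$. □

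## 5 Conclusions

The FDBK method can diverge exponentially under arbitrarily small noise, even for a matrix of condition number one. In the random model of Theorem 3.1, its horizon has a phase transition at Gaussian noise. The exponent of $m$ increases to $1/4$ as $p\uparrow2$, and is zero for $p\ge2$. In the unstable phase, every second iterate is nevertheless much more accurate than the noise level, so the quality of the output depends on the parity of the stopping index. Limiting the step length restores a horizon of order at most $\sigma L$ in this model.

These asymptotic results keep $n$ fixed and concern the iteration continued beyond the noise level. They do not cover $m$ proportional to $n$, and Theorem 3.1 leaves open the initial scales with $4\beta\in\mathbb Z$.
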